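\documentclass[amsmath,amssymb,pre]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ud}{\,\mathrm{d}}

\begin{document}

\title{Exact average error exponents of regular LDPC codes near the decoding threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The error exponents of low-density parity-check codes of fixed degrees have been predicted by the replica and cavity methods. We prove the prediction in a neighbourhood of the static threshold, for all degrees $3\le\ell<k$ and all binary memoryless symmetric channels. If the channel is below the threshold and sufficiently close to it, the maximum-likelihood error probability, averaged over the expurgated regular ensemble, has an exponent given by a min--max formula. The optimizer is a zero-entropy solution of the large deviation cavity equations, and we need no assumption on the uniqueness or stability of such solutions. The neighbourhood does not depend on the block length, but we do not compute its size. At every noise level, we also determine the growth rate of Gallager's fractional moment when the transmitted word is included in the sum.
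\end{abstract}

\maketitle

\section{Introduction}

A code of finite length sometimes fails even when the noise is below its threshold. For good codes the probability of failure is exponentially small in the length, and the rate of this decay, the {\it error exponent}, tells how long a code must be to reach a given reliability. For fully random linear codes the exponent is known exactly~\cite{Gallager65,BargForney}.

Much less is known for low-density parity-check (LDPC) codes of fixed degrees under maximum-likelihood decoding. Gallager bounded their error probability by means of the weight enumerator~\cite{Gallager63}, and his bounds have many refinements~\cite{MillerBurshtein,SasonShamai,LiuEffros}. These approach the random coding exponent as the degrees grow, but they are not known to be tight at fixed degrees. There are also bounds in the converse direction for iterative decoding of erasures~\cite{GoldenbergBurshtein}. To our knowledge, no exact value has been proved on the binary symmetric channel (BSC) for any fixed degrees $3\le \ell<k$.

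Statistical physics offers a candidate. Kabashima {\it et al.}~\cite{KSNS} evaluated Gallager's bound with replicas, and Skantzos {\it et al.}~\cite{Skantzos} treated the error probability itself. Mora and Rivoire~\cite{MoraRivoire} used the cavity method for large deviations. In their picture, errors at high noise are caused by a glassy state of wrong codewords whose entropy is lifted to zero by a rare fluctuation. They derived the resulting exponent for the BSC and the erasure channel, and conjectured it to be exact in the latter case. None of these calculations is rigorous; see also~\cite{Kabashima08}.

We prove that this picture gives the exact average exponent on an interval of noise levels ending at the threshold, for all degrees $3\le\ell<k$ and all binary symmetric-output memoryless channels. There are two obstacles. First, the glassy state is only metastable: moments of the partition function are dominated by the transmitted codeword and do not detect it. Second, several glassy solutions may compete, so the rate function need not be convex and a Legendre transform cannot be trusted. We overcome both by interpolating a nonlinear function of the partition function, whose local exponent adapts to the sample.

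The proof builds on several known ideas. Interpolation is due to Guerra and Toninelli~\cite{GuerraToninelli}, and was extended to sparse systems and codes in~\cite{FranzLeone,PanchenkoTalagrand,Montanari05}. Adaptive choices of the path come from~\cite{BarbierMacris,BarbierChanMacris}, and our use of test functions is inspired by the Hamilton--Jacobi approach~\cite{Mourrat}. We prove a R\'enyi version of the pinning lemma of~\cite{Montanari08,CKPZ}. Talagrand~\cite{Talagrand} showed that real moments of order above one are replica symmetric in the Sherrington--Kirkpatrick model.

Section~\ref{sec:formalism} defines the model and states the results. Section~\ref{sec:cavity} justifies one step of the cavity method, Sec.~\ref{sec:moments} applies it to fractional moments, and Sec.~\ref{sec:exponent} applies it to the error exponent. The estimates on the potential and on low-weight codewords are given in two appendices.

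\section{LDPC codes and the large deviation potential}\label{sec:formalism}

\subsection{Code ensembles}

Fix $3\le\ell<k$. Each of $N$ variables has $\ell$ sockets. There are $\ell N=kM$ {\it positions}, divided into $M$ consecutive groups of $k$, the checks. A uniformly random bijection assigns a socket to each position. For $x\in\{\pm1\}^N$, let $x_{(i)}$ be the spin of the variable at position $i$. Then $x$ is a codeword if the product of the $x_{(i)}$ over each check is $+1$. Its weight is its number of minus signs.

Let $\delta_m>0$ be the first positive zero of the average weight enumerator exponent. We use the following classical facts~\cite{Gallager63,RichardsonUrbanke}. If $0<\delta'<\Delta<\delta_m$, the probability that some codeword has weight in $[\delta'N,\Delta N]$ is exponentially small, and the minimum distance satisfies $\P(d_{\min}\ge\Delta N)\to1$. The {\it expurgated average} of the maximum-likelihood block error probability $P_e$ is
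\begin{equation}
\bar P_N=\E[P_e\mid d_{\min}\ge\Delta N].
\end{equation}

\subsection{Channels}

Let $\cP$ be the set of probability measures on $[-1,1]$ that are invariant under $u\mapsto-u$. It is compact for weak convergence. Up to a sufficient statistic, a binary memoryless symmetric channel is an element $W\in\cP$: on input $x=\pm1$, the output has law $(1+yx)W(\mathrm{d}y)$. The BSC corresponds to $y=\pm(1-2p)$. The likelihood of a word is $w(x)=\prod_i(1+y_ix_i)$.

For $\nu\in\cP$ put
\[
\nu_j=\int u^{2j}\ud\nu,\qquad I(\nu)=\int(1+u)\ln(1+u)\ud\nu=\sum_{j\ge1}\frac{\nu_j}{2j(2j-1)},\qquad B(\nu)=\int\sqrt{1-u^2}\ud\nu .
\]
The point mass at $0$ is denoted by $\nu^\emptyset$. The set $\cP_\gamma=\{\nu:\nu_1\le1-\gamma\}$ excludes a neighbourhood of the ferromagnetic law, for which $u=\pm1$.

\subsection{The cavity potential}

For $0\le\rho\le1$ we always write $n=1+\rho$ and $c_j=\binom{n}{2j}$. These coefficients are nonnegative, with $c_0=1$ and $\sum_jc_j=2^\rho$. Let $k'=k/(k-1)$. With independent $y\sim W$ and $u_a\sim\nu$, define
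\begin{align}
V(\rho,\nu)&=\ln\frac12\,\E\Big[\sum_{x=\pm1}(1+yx)^{1/n}\prod_{a=1}^\ell(1+u_ax)\Big]^n,\\
D(\rho,\nu)&=-\frac\ell k\Big[\rho\ln2+(k-1)\ln\sum_{j\ge0}c_j\nu_j^{k'}\Big],\qquad \phi=V+D .
\end{align}
Note that $V=D=0$ at $\rho=0$. Define $A$ and $\theta$ by $A(1\pm\theta)/2=(1\pm y)^{1/n}\prod_{a<\ell}(1\pm u_a)$. The {\it cavity equations} are
\begin{equation}\label{eq:cav}
\nu_j=q_j^{k-1},\qquad q_j=\frac{\E[A^n\theta^{2j}]}{\E[A^n]}\qquad(j\ge1).
\end{equation}
On their solutions, $\phi$ is the potential $\hat\phi(\beta_e,m)$ of~\cite{MoraRivoire} at $\beta_e=1/n$ and $m=\rho/n$, the line singled out in~\cite{Skantzos}. The law of the hyperbolic tangent of a check message, in the gauge of those papers, is $(1+u)\nu(\mathrm{d}u)$. The derivative $\partial_\rho\phi$ is the entropy of the state. In particular, with
\begin{equation}
s(\nu)=\partial_\rho\phi(0,\nu),\qquad \sigma(W)=\max_{\nu\in\cP_\gamma}s(\nu),
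\end{equation}
the equation $\sigma(W)=0$ is the replica symmetric criterion for the static threshold~\cite{Montanari05}. Here $\gamma=\gamma(\ell,k)$ is the constant of Lemma~\ref{lem:pot} below.

\subsection{Results}

\begin{theorem}\label{thm:main}
Let $3\le\ell<k$ and $0<\Delta<\delta_m$. There are $\rho_0=\rho_0(\ell,k)>0$ and $\sigma_*=\sigma_*(\ell,k,\Delta)>0$ such that, for every channel $W$ with $-\sigma_*<\sigma(W)<0$,
\begin{equation}\label{eq:main}
\lim_{N\to\infty}-\frac1N\ln\bar P_N=E(W):=\min_{\nu\in\cP_\gamma}\ \max_{0\le\rho\le\rho_0}\ [-\phi(\rho,\nu)].
\end{equation}
The ratio $E(W)/\sigma(W)^2$ lies between two positive constants. Every minimizer $\nu^*$, together with its maximizer $\rho^*$, satisfies~\eqref{eq:cav} and $\partial_\rho\phi(\rho^*,\nu^*)=0$.
\end{theorem}

For the BSC, $\sigma$ is a continuous, strictly increasing function of $p\in[0,1/2]$ that vanishes at one point $p_c$, by Lemma~\ref{lem:pot}. The theorem thus applies on an interval $(p_*,p_c)$, and likewise for the Gaussian and erasure channels. If the cavity equations have several solutions, \eqref{eq:main} selects the right one.

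The second result holds at all noise levels.

\begin{theorem}\label{thm:moments}
Let $3\le\ell<k$, $W\in\cP$ and $0<\rho\le1$. If the all-plus word $\mathbf 1$ is sent using a code from the unexpurgated ensemble, then
\begin{equation}\label{eq:moments}
\lim_{N\to\infty}\frac1N\ln\E\bigg[\Big(\sum_{x\ {\rm codeword}}\big(w(x)/w(\mathbf 1)\big)^{1/n}\Big)^{\rho}\bigg]=\max_{\nu\in\cP}\phi(\rho,\nu).
\end{equation}
\end{theorem}

By Ar{\i}kan's inequality~\cite{Arikan}, this is also the growth rate of the $\rho$-th moment of the rank of the transmitted word in the likelihood order. A weight enumerator approach to such moments is proposed in~\cite{Tavakoli}.

\subsection{Properties of the potential}

Throughout, $c$ and $C$ are positive constants depending only on $\ell,k,\Delta$. We use the distance
\[
\|\nu-\nu'\|^2=\sum_{j\ge1}j^{-9/4}(\nu_j-\nu_j')^2 .
\]
The following lemma is proved in Appendix~\ref{app:pot}.

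\begin{lemma}\label{lem:pot}
The following hold uniformly in $W$.

(a) $V$, $D$ and their first three $\rho$-derivatives are bounded and Lipschitz in $\nu$. The derivatives of order at most two are jointly continuous in $(\rho,\nu,W)$.

(b) If $\rho\le1/(4k)$ and $\bar\nu=\sum_ip_i\nu^i$ is a mixture, then
\[
D(\rho,\bar\nu)\ge\sum_ip_i\big[D(\rho,\nu^i)+c\rho\|\nu^i-\bar\nu\|^2\big].
\]

(c) We have $\partial_\rho D(0,\nu)=-\ell I(\nu)-r(\nu)$ and $s(\nu)=H(\nu)-r(\nu)$. Here $r(\nu)\ge c(1-\nu_1)^2$, and $H(\nu)$ is the entropy of a uniform bit given one output of $W$ and $\ell$ outputs of the channel $\nu$. There is $\gamma>0$ such that $s(\nu)\le-r(\nu)/2$ whenever $\nu_1\ge1-\gamma$.
\end{lemma}

\section{The cavity step}\label{sec:cavity}

\subsection{Interpolating systems}

We replace checks by external fields, $b$ checks at a time. Fix $\epsilon>0$, an integer $b$, $\Theta>0$ and $\eta\in(0,\infty]$. Put $\tau=b/M$, so that $N\tau=kb/\ell$ is constant.

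A {\it history} is a list $h=(\nu^1,\dots,\nu^m)$ of {\it labels}, taken from a finite subset of $\cP$ that does not depend on $N$. We write $\alpha=m\tau$, and $\bar\nu$ for the average label. The system $h$ is built as follows.
\begin{itemize}
\item The last $kbm$ positions form $m$ blocks of size $kb$. A block with label $\nu$ carries independent fields $u_i\sim\nu$ and the factor
\[
\chi(x)=\min\Big\{\prod_{i\in{\rm block}}(1+u_ix_{(i)}),\ e^{kb(I(\nu)+\eta)}\Big\}.
\]
\item The preceding $k\lceil\epsilon M\rceil$ positions are {\it idle}. All other positions still form checks. The history is {\it complete} if fewer than $b$ checks remain.
\item A Poisson($\Theta$) number of independent uniform variables are {\it pinned}.
\end{itemize}
A {\it cell} is a class of words having the same parities on the checks and the same values on the pins. Give $x$ the weight $\psi(x)=\psi_0(x)\prod\chi(x)$, and let $Z=Z(x)$ be the total weight of its cell. We use two choices of $\psi_0$, each with its own integral $\langle\cdot\rangle$:
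\begin{align}
\psi_0&=w^{1/n},&\langle F\rangle&=2^{-N}\,\E\sum_x\psi(x)F,\label{eq:soft}\\
\psi_0&=1\{w\ge T\},&\langle F\rangle&=2^{-N}\int_0^\infty\mathrm{d}T\ \E\sum_x\psi(x)F.\label{eq:hard}
\end{align}
Here $\E$ averages over the bijection, the fields, the pins and independent $y_i\sim W$. Both choices are used with a {\it test function}
\[
f(Z)=\exp\big[Ng(N^{-1}\ln Z)\big],\qquad f(0)=0 .
\]
We require that $g$ be concave, with $g'$ Lipschitz and valued in $[\rho_-,1]$. Neither $\rho_->0$ nor the Lipschitz constant may depend on $N$ or $\Theta$. We call $\rho=g'(N^{-1}\ln Z)$ the {\it slope} at $Z$. Then $f$ is nondecreasing, $f(Z)/Z$ is nonincreasing, and
\begin{equation}\label{eq:local}
f(tZ)\le t^\rho f(Z),\qquad f(tZ)=\big(t^\rho+o(1)\big)f(Z)\quad\text{as $N\to\infty$, uniformly for bounded }t\ge0 .
\end{equation}
Below, $o(\cdot)$ refers to $N\to\infty$ followed by $\Theta\to\infty$, and is uniform in the history.

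\subsection{Decay of correlations}

For a probability measure $\mu$ on $\{\pm1\}^N$, let $R(\mu)=N^{-2}\sum_{i,j}\Cov_\mu(x_i,x_j)^2$. Let $\xi$ range over the values of the pinned spins, and let $\mu^\xi$ be the conditional measure.

\begin{lemma}\label{lem:pin}
For every $\mu$ and $0<\rho\le1$,
\[
\E\sum_\xi\mu(\xi)^nR(\mu^\xi)\le\frac{8}{\rho\Theta}\,\E\sum_\xi\mu(\xi)^n .
\]
\end{lemma}

\begin{proof}
Let $a_t$ and $r_t$ be the expectations of $\sum\mu(\xi)^n$ and $\sum\mu(\xi)^nR(\mu^\xi)$ with exactly $t$ pins. For $p,p'\in[0,1]$,
\[
p^n\ge p'^n+np'^\rho(p-p')+\tfrac\rho2(p-p')^2 .
\]
Take $p=\mu_{ij}(\xi_1,\xi_2)$ and $p'=\mu_i(\xi_1)\mu_j(\xi_2)$, sum over $\xi$, and average over $i,j$. The linear term becomes $n$ times the variance of $N^{-1}\sum_i\mu_i(x_i)^\rho$, so it is nonnegative. Hence $a_2\ge a_1^2+\rho R(\mu)/8\ge2za_1-z^2+\rho R(\mu)/8$ for every real $z$. Applying this to each $\mu^\xi$ gives
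\[
\tfrac\rho8\,r_t\le a_{t+2}-2za_{t+1}+z^2a_t .
\]
Choose $z=t/\Theta$ and sum against the Poisson weights $p_t$. The right side becomes
\[
\sum_tp_ta_t\frac{t^2-t(t-1)}{\Theta^2}=\frac1\Theta\sum_tp_ta_{t+1}\le\frac1\Theta\sum_tp_ta_t .\qedhere
\]
\end{proof}

\subsection{Addition of checks and of fields}

The {\it cavity system} of $h$ is obtained by making its last $b$ checks idle. In that system let $\Q(\cdot)=\langle f(Z)\,\cdot\,\rangle$, a measure of total mass $|\Q|$. For a cell, let $\mu$ be the normalized restriction of $\psi$, and let $q_j$ be the average of $\mu(x_{(i)})^{2j}$ over the idle positions, where $\mu(F)$ denotes a mean.

Restoring the checks gives the system $h$. Adding instead a block with label $\nu$ gives the system $h\nu$. Idle positions are exchangeable, so in both cases the $kb$ sockets used are a uniform sample of the idle ones. After averaging over this sample and the new fields, the contribution of a cell to $\langle f(Z)\rangle$ is multiplied by a factor that we call $X$ for the checks and $X_\nu$ for the fields. Both factors are at most $e^{Cb}$. Define
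\[
\cC(\rho,q)=\frac\ell k\Big[\ln\sum_jc_jq_j^k-\rho\ln2\Big],\qquad \cF(\rho,q,\nu)=\ell\ln\sum_jc_jq_j\nu_j .
\]
H\"older's inequality gives
\begin{equation}\label{eq:holder}
\cC(\rho,q)\ge\cF(\rho,q,\nu)+D(\rho,\nu),\qquad\text{with equality if }\nu_j=q_j^{k-1}\text{ for all }j.
\end{equation}
A law with these moments exists: multiply $k-1$ independent magnetizations and a random sign.

\begin{lemma}\label{lem:step}
Suppose that $\eta=\infty$, or that all slopes are at most $c\eta$ for a suitable small $c$. Outside a set of cells of measure $o(|\Q|)$,
\begin{equation}\label{eq:step}
X=e^{N\tau\,\cC(\rho,q)}+o(1),\qquad X_\nu=e^{N\tau[\cF(\rho,q,\nu)+O(b^{-1/2})]}+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Consider a cell before pinning, with weight $Z$, slope $\rho$ and measure $\mu$. By~\eqref{eq:local}, its subcell $\xi$ contributes $Zf(Z)\mu(\xi)[\mu(\xi)^\rho+o(1)]$. Since $\E\sum\mu(\xi)^n\ge e^{-\Theta}$, Lemma~\ref{lem:pin} gives $\int R\ud\Q=o(|\Q|)$. We may therefore restrict to pinned cells with $R(\mu)=o(1)$.

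For any function $|F|\le1$,
\[
N^{-1}\sum_i\Cov_\mu(x_i,F)^2\le N^{-1}\|\Cov_\mu\|_{\rm op}\le R(\mu)^{1/2}.
\]
The variable at a uniform idle position has density at most $1/\epsilon$ with respect to the uniform law. By induction on the number of factors, as in~\cite{BapstCojaOghlan}, the mean of any product of sampled spins factorizes up to an error that is $o(1)$ on average. Thus the sampled spins are asymptotically independent under $\mu$. Their magnetizations $\theta_i$ are asymptotically independent, with even moments $q_j$.

By~\eqref{eq:local}, $X=\E\sum_J\mu(\text{new parities}=J)^n+o(1)$ and $X_\nu=\E\,\mu(\chi)^n+o(1)$. For independent spins, each check contributes $2^{-\rho}\sum c_jq_j^k$, and each untruncated field contributes $\E(1+u\theta)^n=\sum c_jq_j\nu_j$. This proves the lemma for $\eta=\infty$.

By Jensen's inequality, truncation multiplies $X_\nu$ by a factor between $1$ and
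\begin{equation}\label{eq:trunc}
\exp\Big\{-n\,\tilde\E\Big[\sum_i\ln(1+u_ix_i)-kb(I(\nu)+\eta)\Big]_+\Big\}.
\end{equation}
Under $\tilde\E$ the triples $(\theta_i,u_i,x_i)$ are independent, each reweighted by $(1+u\theta)^\rho(1+ux)(1+\theta x)/2$. Each logarithm has bounded variance. Its mean is $I(\nu)$ at $\rho=0$ and $I(\nu)+O(\rho)$ in general: by Cauchy--Schwarz in $x$, the integrand changes by at most $C\rho\,|\ln(1+u\theta)|(1+u\theta)^{1/2}$. So~\eqref{eq:trunc} is at least $e^{-C\sqrt b}$ when $\rho\le c\eta$.
\end{proof}

\subsection{Systems without checks}

\begin{lemma}\label{lem:end}
For a complete history and either choice of $\psi_0$,
\[
N^{-1}\ln\langle Z^\rho\rangle\le V(\rho,\bar\nu)+O(\epsilon)+o(1).
\]
If all labels are equal and $\rho\le c\eta$, the reverse inequality holds with an additional error $O(b^{-1/2})$.
\end{lemma}

\begin{proof}
The sum $\sum_x\psi(x)Z(x)^\rho$ is the sum of $Z^n$ over cells. One check or pin multiplies it by a factor in $[1/2,1]$, so the remaining checks and the pins can be ignored.

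The two choices of $\psi_0$ are equivalent. Indeed, for $0\le a(x)\le C^N$ and $Z_T=\sum_xa(x)1\{w(x)\ge T\}$,
\[
N^{-3}\Big(\sum_xa\,w^{1/n}\Big)^n-e^{-N^2/2}\le\int_0^\infty Z_T^n\ud T\le\Big(\sum_xa\,w^{1/n}\Big)^n .
\]
The upper bound is Minkowski's inequality. For the lower bound, write $\sum a\,w^{1/n}=n^{-1}\int T^{1/n}Z_T\ud T/T$ and apply H\"older's inequality on $[e^{-N^2},2^N]$.

Now take $\psi_0=w^{1/n}$, and give the label $\nu^\emptyset$ to sockets without a field. The socket labels are distributed as independent labels conditioned on their exact frequencies, an event of probability $N^{-O(1)}$. Dropping this conditioning and the truncation leaves a product over variables, which gives the upper bound.

If all labels are equal, the untruncated expression is a product over variables for each bijection, and all but $O(\epsilon N)$ factors equal $e^V$. The estimate~\eqref{eq:trunc}, summed over blocks, still applies. Each socket has a reweighted law of the same form, and is independent of all but $\ell-1$ others.
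\end{proof}

\section{Fractional moments}\label{sec:moments}

\subsection{Replica symmetric formula}

In this section we use~\eqref{eq:soft}, $\eta=\infty$ and $f(Z)=Z^\rho$. Fix $\nu\in\cP$ and $a\in[0,1)$. Let $\Lambda_a(\rho)=N^{-1}\ln\langle Z^\rho\rangle$ for the system in which a fraction $a$ of the checks is replaced by fields of law $\nu$, with no pins and no idle positions. Introducing these changes $\Lambda_a$ by $O(\epsilon)+o(1)$. By channel symmetry, $\Lambda_0$ is the quantity whose limit is taken in~\eqref{eq:moments}.

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
Put $U(h)=\langle Z^\rho\rangle\exp[N\tau\sum_iD(\rho,\nu^i)]$ and fix $\zeta>0$. By Lemma~\ref{lem:step} and~\eqref{eq:holder}, $U(h\nu)\le e^{N\tau\zeta}U(h)$ for large $b,\Theta,N$. Append $\nu$ until the history is complete, apply Lemma~\ref{lem:end}, and let the errors tend to zero. This gives
\begin{equation}\label{eq:mlow}
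\liminf\Lambda_a(\rho)+aD(\rho,\nu)\ge\phi(\rho,\nu).
\end{equation}

For the converse, take the labels from a finite net of $\cP$, so fine that for every $q$ some label gives equality in~\eqref{eq:holder} up to $\zeta/3$. Then $U(h)\le e^{N\tau\zeta/2}\sum_{\nu'}U(h\nu')$. If $b$ is large compared with the size of the net, some label satisfies $U(h\nu')\ge e^{-N\tau\zeta}U(h)$. Repeating this choice, we reach a complete history at a total loss of at most $e^{N\zeta}$.

To evaluate it, write $|\nu|=(\sum c_j\nu_j^{k'})^{1/k'}$, so that $D=-(\ell/k)\rho\ln2-\ell\ln|\nu|$. In the proof of Lemma~\ref{lem:end}, attach the factor $1/|\nu^i|$ to each socket before dropping the conditioning. This replaces $\bar\nu$ by the average $\tilde\nu$ of the measures $\nu^i/|\nu^i|$. We have $|\tilde\nu|\le1$, and $e^V$ is homogeneous of degree $\ell$ in the measure. Hence $N^{-1}\ln U$ is at most the value of $\phi$ at the normalization of $\tilde\nu$, up to $O(\epsilon)+o(1)$. Together with~\eqref{eq:mlow} at $a=0$, this proves the theorem.
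\end{proof}

For $\rho\le1/(4k)$ we can instead evaluate the complete history by Lemmas~\ref{lem:end} and~\ref{lem:pot}(b). This gives
\begin{equation}\label{eq:mup}
\limsup\Lambda_a(\rho)+aD(\rho,\nu)\le\max_{\bar\nu\in\cP}\big[\phi(\rho,\bar\nu)-ca\rho\|\bar\nu-\nu\|^2\big].
\end{equation}

\subsection{Curvature at the threshold}

\begin{lemma}\label{lem:curv}
There are $v_0,\sigma_0,\rho_0>0$, depending only on $\ell$ and $k$, such that $\partial_\rho^2\phi(\rho,\nu)\ge v_0$ whenever $\sigma(W)\le0$, $\nu\in\cP_\gamma$, $s(\nu)\ge-\sigma_0$ and $\rho\le\rho_0$.
\end{lemma}

\begin{proof}
By compactness and Lemma~\ref{lem:pot}(a), it suffices to show that $v=\partial_\rho^2\phi(0,\nu)>0$ when $s(\nu)=\sigma(W)=0$. In that case $s\le0$ on all of $\cP$, by Lemma~\ref{lem:pot}(c). Thus $\phi(\rho,\bar\nu)\le(v+C\|\bar\nu-\nu\|)\rho^2/2+C\rho^3$, and the right side of~\eqref{eq:mup} is at most $v\rho^2/2+C\rho^3/a$.

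Let $\bar y$ and $\varsigma$ be the mean and variance of $y$ under $(1+y)W$. The channel is not useless, since that would give $s(\nu^\emptyset)>0$. It is not noiseless, since that would give $s(\nu)=-r(\nu)<0$. So $\varsigma>0$.

Replace $1+yx$ by $(1+yx)e^{t(\bar y-yx)}$, and call the resulting quantities $\phi_t$ and $\Lambda_a(\rho,t)$. The proof of~\eqref{eq:mlow} is unchanged, and $\Lambda_a(0,t)=\phi_t(0,\nu)$. The derivative bounds of Appendix~\ref{app:pot} give
\[
\phi_t(\rho,\nu)=\tfrac12(v\rho^2+2\beta\rho t+\varsigma t^2)+O(\rho^3+|t|^3).
\]
Here $\beta$ is the $t$-derivative of $H(\nu)$ for the normalized tilted channel. The change of the posterior does not contribute at first order, so
\[
\beta=-\Cov\big(y,G(y)\big),\qquad G(y)=\E\ln\Big(1+\frac{1-y}{1+y}\prod_{i=1}^\ell\frac{1-u_i}{1+u_i}\Big),\quad u_i\sim(1+u)\nu .
\]
Since $\nu_1<1$, the function $G$ is strictly decreasing, and $\beta>0$.

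The function $(n,L)\mapsto n\ln\sum_xa(x)e^{L(x)/n}$ is jointly convex, being the perspective of a convex function. Hence $\Lambda_a(\rho,t)$ is jointly convex, and $2\Lambda_a(\rho/2,t/2)\le\Lambda_a(\rho,0)+\Lambda_a(0,t)$. Take $t=\rho\beta/\varsigma$ and insert~\eqref{eq:mlow} and~\eqref{eq:mup}. The terms in $D$ cancel up to $O(a\rho^2)$. Letting $\rho\to0$ and then $a\to0$ yields $v\ge\beta^2/\varsigma>0$.
\end{proof}

\subsection{The optimal slope}

It is convenient to allow a small positive entropy $\lambda$. Write $E=E(W)$ and
\[
E_\lambda=\min_{\nu\in\cP_\gamma}\max_{0\le\rho\le\rho_0}[\rho\lambda-\phi(\rho,\nu)],\qquad 0\le\lambda\le E/2,
\]
so that $E\le E_\lambda\le E+\lambda$. Let $\sigma=\sigma(W)$ be negative and small. Then $\phi\le\rho\sigma+C\rho^2$ on $\cP_\gamma$, while $\phi\ge\rho\sigma+v_0\rho^2/2$ at a maximizer of $s$. Thus $c\sigma^2\le E\le C\sigma^2$.

\begin{lemma}\label{lem:slope}
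Fix $\gamma'\in(0,\gamma)$ and let $-\sigma>0$ be small enough. There is a function $\hat\rho:\cP\to[c\sqrt E,C\sqrt E]$, with Lipschitz constant $C\sqrt E$, such that
\begin{equation}\label{eq:select}
\phi(\hat\rho(\nu),\nu)-\lambda\hat\rho(\nu)\le-E_\lambda\qquad\text{for all }\nu\in\cP_{\gamma'} .
\end{equation}
If $\nu^*$ attains $E_\lambda$, then $\rho^*=\hat\rho(\nu^*)$ is its unique maximizer, $\partial_\rho\phi(\rho^*,\nu^*)=\lambda$, and~\eqref{eq:cav} holds.
\end{lemma}

\begin{proof}
Define $\hat\rho$ by
\[
\int_0^{\hat\rho(\nu)}t\max\{\partial_\rho^2\phi(t,\nu),v_0\}\ud t=E_\lambda .
\]
Its range and Lipschitz constant follow from Lemma~\ref{lem:pot}(a).

Suppose that $\nu\in\cP_\gamma$ and $s(\nu)\ge-\sigma_0$. The function $(\phi-\rho\lambda+E_\lambda)/\rho$ has derivative $\rho^{-2}(\int_0^\rho t\,\partial_\rho^2\phi\ud t-E_\lambda)$. By Lemma~\ref{lem:curv}, its unique minimum on $(0,\rho_0]$ is at $\hat\rho(\nu)$. This minimum is nonpositive by the definition of $E_\lambda$, which proves~\eqref{eq:select}. For all other $\nu\in\cP_{\gamma'}$, $s(\nu)$ is below a negative constant by Lemma~\ref{lem:pot}(c), and~\eqref{eq:select} holds strictly for small $E$.

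It follows that $\nu^*$ belongs to the first case, with equality in~\eqref{eq:select}. Its maximizer $\rho^*$ is unique and interior, so $\partial_\rho\phi=\lambda$ there.

Since $\hat\rho$ is Lipschitz, \eqref{eq:select} now shows that $\phi(\rho^*,\cdot)$ has a nonpositive derivative at $\nu=\nu^*$ towards any $\nu'\in\cP$. With $q$ as in~\eqref{eq:cav}, this reads
\[
\frac{\sum c_jq_j\nu_j'}{\sum c_jq_j\nu_j}\le\frac{\sum c_j\nu_j^{k'-1}\nu_j'}{|\nu|^{k'}}\le\frac{|\nu'|}{|\nu|}.
\]
Taking $\nu_j'=q_j^{k-1}$ gives $(\sum c_jq_j^k)^{1/k}|\nu|\le\sum c_jq_j\nu_j$, which is equality in H\"older's inequality. Since all $c_j>0$ and $\nu_0=q_0=1$, we obtain~\eqref{eq:cav}.
\end{proof}

\section{Average error exponent}\label{sec:exponent}

\subsection{Formulation}

From now on we use~\eqref{eq:hard}. For the original code, with no fields, pins or idle positions, $\langle\cdot\rangle$ is a probability measure. A uniform word $x$ is sent, its parities are revealed, and $T$ is uniform on $[0,w(x)]$. Then $Z$ is the size of the {\it list} of words with the right parities and likelihood at least $T$. In an interpolating system, the mass of $\langle\cdot\rangle$ given the bijection is at most one.

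Call $x'$ {\it far} from $x$ if their distance lies in $[\delta N,(1-\delta)N]$. We need the following quantities.
\begin{itemize}
\item $Z^\circ(x)$ is the part of $Z(x)$ due to words far from $x$.
\item $P_N^\circ$ is the probability that $Z^\circ>0$ for the original, unexpurgated code.
\item $Y$ is the number of words that satisfy the checks of the system and are not far from $\mathbf 1$.
\item $Z^{\rm bad}$ is the part of $Z^\circ$ due to words that differ from $x$ on at most a fraction $\gamma_1$ of the idle positions or, when $k$ is even, agree with $x$ on at most that fraction.
\end{itemize}
The next lemma is proved in Appendix~\ref{app:exp}. In it, $\max f$ is taken over the possible values of $Z$.

\begin{lemma}\label{lem:exp}
There are $\delta>0$ and $\gamma_1\in(0,\gamma]$, and for each $\eta\in(0,1)$ there are $\alpha_0,\kappa\in(0,1)$, such that the following hold for all channels with $\sigma(W)\le0$ and large $N$.

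(a) $\frac13P_N^\circ-e^{-\kappa N}\le\bar P_N\le2P_N^\circ+e^{-\kappa N}$.

(b) In a system or cavity system with $\epsilon\le\alpha\le\alpha_0$, let $\Q(\cdot)=\langle f(Z^\circ)\,\cdot\,\rangle$. Then
\[
\Q(Y>e^{\eta\alpha N})\le o(|\Q|)+e^{-\kappa N}\max f .
\]
If $\alpha=\alpha_0$, then also $\P(Y>e^{\eta\alpha N})\le e^{-\kappa N}$.

(c) In the same setting, $\int(Z^{\rm bad}/Z^\circ)\ud\Q=o(|\Q|)$.
\end{lemma}

We now fix the remaining constants, in the following order. Let $\gamma_2=\gamma_1\ell/k$ and $K=1+\sup|\partial_\rho^2D|$.
\begin{itemize}
\item Choose $\eta$ with $6\ell\eta\le\min\{\gamma_2/2,\ \inf_{\cP_{\gamma_1}}r\}$. This determines $\alpha_0$ and $\kappa$.
\item Choose $\rho_2\le1/(4k)$ small enough for Lemmas~\ref{lem:step} and~\ref{lem:end}, and such that
\begin{equation}\label{eq:inflow}
\partial_\rho D(\rho,\nu)\le-\ell\,(I(\nu)+5\eta)\qquad\text{for }\rho\le\rho_2,\ \nu\in\cP_{\gamma_1}.
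\end{equation}
This is possible by Lemma~\ref{lem:pot}.
\item Choose $\rho_1>0$ with $\rho_1\le\gamma_2\rho_2/2$ and $2K\rho_1\le\ell\eta$.
\end{itemize}
Finally, take $\sigma_*$ so small that $E$ is small compared with all these constants. Apply Lemma~\ref{lem:slope} with $\gamma'=\alpha_0\gamma_1$, and put $\rho_-=\frac12\min\hat\rho$. We ignore the rounding of $\alpha_0$, and of $\alpha_1$ below, to multiples of $\tau$.

\subsection{Removal of the ferromagnetic state}

The quantity $Z^\circ(x)$ depends on $x$ and not only on its cell, so Lemma~\ref{lem:step} does not apply to it directly. We therefore require the test function to be linear wherever nearby words could matter:
\begin{equation}\label{eq:wall}
\text{the slope equals $1$ whenever }\ N^{-1}\ln Z<\alpha\ell\,(I(\bar\nu)+2\eta).
\end{equation}

\begin{lemma}\label{lem:rstep}
Let $\epsilon\le\alpha\le\alpha_0$ and $\Q(\cdot)=\langle f(Z^\circ)\,\cdot\,\rangle$ in the cavity system, and define $X,X_\nu$ using $Z^\circ$. Assume~\eqref{eq:wall}, $\max f\le e^{\kappa N/2}$ and $|\Q|\ge e^{-\kappa N/4}$. Outside a set of measure $o(|\Q|)$, one of the following holds.

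(i) The slope $\rho$ at $Z$ is at most $\rho_2$, $Z^\circ=(1-o(1))Z$, $q_1\le1-\gamma_1$, and~\eqref{eq:step} holds for the cell.

(ii) The slope $\rho$ at $Z^\circ(x)$ exceeds $\rho_2$, and restoring the checks multiplies the contribution of $x$ by at most $e^{-N\tau\gamma_2\rho}+o(1)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:exp}(b) we may assume $Y\le e^{\eta\alpha N}$. The truncation of the fields gives $Z-Z^\circ\le Ye^{\alpha\ell N(I(\bar\nu)+\eta)}$. By~\eqref{eq:wall},
\begin{equation}\label{eq:near}
Z-Z^\circ\le e^{-\eta\alpha N}Z\qquad\text{if the slope at $Z$ is below }1.
\end{equation}
This also holds for cells before pinning. After pinning and adding one block of checks or fields, the contribution of words that are not far is still $o(Z)$.

Suppose the slope at $Z$ is at most $\rho_2$. By concavity, the same is true of the unpinned cell containing the given one. By~\eqref{eq:near} and~\eqref{eq:local}, the proof of Lemma~\ref{lem:step} applies on these unpinned cells. Moreover, $q_1$ is the mean overlap, on the idle positions, of two independent samples from $\mu$. Lemma~\ref{lem:exp}(c) therefore gives $q_1\le1-2\gamma_1+o(1)$ outside a negligible set. This is (i).

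Otherwise the slope at $Z^\circ\le Z$ also exceeds $\rho_2$. A far word that is not bad has the same parity as $x$ on a random new check with probability at most $1-\gamma_1+o(1)$. By Lemma~\ref{lem:exp}(c), restoring $b$ checks multiplies $Z^\circ$ on average by at most $(1-\gamma_1)^b+o(1)$. The first part of~\eqref{eq:local} and Jensen's inequality give (ii).
\end{proof}

\subsection{Upper bound on the error probability}

The function $D$ need not be convex in $\rho$. We replace it by a convex function that is tangent to it at $\hat\rho(\nu)$. With $\underline\rho=\min\{\rho,\rho_1\}$ and $t=\rho-\underline\rho$, define
\begin{align}
\underline D(\rho,\nu)&=D(\underline\rho,\nu)-\ell\,(I(\nu)+4\eta)\,t,\\
\tilde D(\rho,\nu)&=\underline D(\rho,\nu)+K\big(\underline\rho-\hat\rho(\nu)\big)^2+\ell\eta t^2 .
\end{align}
For every $\nu$, $\tilde D$ is strongly convex in $\rho$ on $[0,\rho_1]$. For $\nu\in\cP_{\gamma_1}$ it is strongly convex on $[0,1]$, because its derivative does not decrease at $\rho_1$, by~\eqref{eq:inflow}. Our choice of constants also gives
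\begin{equation}\label{eq:under}
\underline D(\rho,\nu)\ge D(\rho,\nu)\quad(\rho\le\rho_2,\ \nu\in\cP_{\gamma_1}),\qquad
\underline D(\rho,\nu^\emptyset)\ge-\gamma_2\rho\quad(\rho\ge\rho_2).
\end{equation}

Appending a label $\nu$ changes the average label to $\bar\nu'=(\alpha\bar\nu+\tau\nu)/(\alpha+\tau)$. The key inequality is
\begin{equation}\label{eq:key}
(\alpha+\tau)\tilde D(\rho,\bar\nu')-\alpha\tilde D(\rho,\bar\nu)\ge\tau\underline D(\rho,\nu)\qquad(\rho_-\le\rho\le1,\ \tau\le\alpha).
\end{equation}
To prove it, let $d=\|\nu-\bar\nu'\|$, so that $\|\bar\nu-\bar\nu'\|=\tau d/\alpha$. Since $I$ is linear, Lemma~\ref{lem:pot}(b) shows that $\underline D$ contributes at least $\tau[\underline D(\rho,\nu)+c\rho_-d^2]$ to the left side. Put $z=|\underline\rho-\hat\rho(\bar\nu')|$ and $z'=C\sqrt E\,d$, where $C\sqrt E$ is the Lipschitz constant of $\hat\rho$. The term in $K$ contributes at least
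\[
K\big[(\alpha+\tau)z^2-\alpha(z+\tau z'/\alpha)^2\big]\ge-2K\tau z'^2 .
\]
The last term of $\tilde D$ contributes a nonnegative amount. The gain is of order $\sqrt E\,d^2$ and the loss of order $E\,d^2$, so~\eqref{eq:key} holds for small $E$.

The interpolation has two stages. In the {\it restricted} stage, $\alpha\le\alpha_0$, we set $Z^*=Z^\circ$ and $J=[\rho_-,1]$, and we allow only labels in $\cP_{\gamma_1}$. In the {\it free} stage, $\alpha\ge\alpha_0$, we set $Z^*=Z$ and $J=[\rho_-,\rho_1]$. With $S=N^{-1}\ln Z^*$, define
\begin{equation}\label{eq:Gamma}
\Gamma_h(S)=\min_{\rho\in J}\big[\rho(S-\lambda)+\alpha\tilde D(\rho,\bar\nu)\big],\qquad U(h)=\big\langle e^{N\Gamma_h(S)}\big\rangle .
\end{equation}
At $\alpha=\alpha_0$ both definitions are available, and the free one gives the larger value.

The slope of $\Gamma_h$ is the minimizer in~\eqref{eq:Gamma}. By strong convexity it is Lipschitz in $S$, uniformly for $\alpha\ge\alpha_1>0$, and it changes by $o(1)$ when one label is appended. In the restricted stage, \eqref{eq:wall} holds because $\partial_\rho\tilde D(1,\bar\nu)\le-\ell(I(\bar\nu)+2\eta)$. Taking $\rho=\hat\rho(\bar\nu)$ and using $D\le0$ shows that $\Gamma_h\le C\sqrt E\le\kappa/2$ for all possible $S$.

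\begin{proposition}\label{prop:up}
Fix $\alpha_1\in(0,\alpha_0)$ and $\zeta>0$, and let $\nu^*$ attain $E_\lambda$. Choose successively $\epsilon$ small and $b,\Theta,N$ large. Then $U(h)\le e^{-N(E_\lambda-\zeta)}$ for every history with $\alpha\ge\alpha_1$ and labels in $\{\nu^\emptyset,\nu^*\}$.
\end{proposition}

\begin{proof}
Add fine finite nets of $\cP_{\gamma_1}$ and $\cP$ to the set of labels. We claim that if $h$ is not complete and $U(h)\ge e^{-NE_\lambda}$, then some allowed label satisfies $U(h\nu)\ge e^{-N\tau\zeta/2}U(h)$.

Use $f=e^{N\Gamma_h}$ in the cavity system. Removing checks increases $Z^*$, so $|\Q|\ge U(h)\ge e^{-\kappa N/4}$. By~\eqref{eq:key}, replacing $\Gamma_h$ by $\Gamma_{h\nu}$ multiplies each contribution by at least $\exp N\tau[\underline D(\rho,\nu)-o(1)]$, where $\rho$ is the slope.

In the free stage, and in case (i) of Lemma~\ref{lem:rstep}, assign to the cell a label close to the law with moments $q_j^{k-1}$. In case (i) this law belongs to $\cP_{\gamma_1}$. By~\eqref{eq:holder} and~\eqref{eq:under}, $\cC\le\cF+\underline D+\zeta/8$ for a fine enough net. In case (ii) assign $\nu^\emptyset$, whose block factor is $1$, and use the second part of~\eqref{eq:under}. Summing the contributions gives
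\[
U(h)\le e^{N\tau\zeta/4}\sum_\nu U(h\nu),
\]
which proves the claim for large $b$.

If the proposition failed for some $h$, repeated use of the claim would give a complete history with $U\ge e^{-N(E_\lambda-\zeta/2)}$. Its labels up to $\alpha_0$ lie in $\cP_{\gamma_1}$, so $\bar\nu\in\cP_{\gamma'}$. Take $\rho=\hat\rho(\bar\nu)$ in~\eqref{eq:Gamma}. Lemma~\ref{lem:end} and~\eqref{eq:select} give $N^{-1}\ln U\le-E_\lambda+O(\epsilon)+o(1)$, a contradiction.
\end{proof}

Apply the proposition with $\lambda=0$, $\alpha=\alpha_1$ and all labels equal to $\nu^\emptyset$. This system is the original code with some checks removed, and with probability $e^{-\Theta}$ it has no pins. If $Z^\circ>0$ then $S\ge0$ and $\Gamma_h(S)\ge-C\alpha_1$. Hence $P_N^\circ\le e^{\Theta+C\alpha_1N}U(h)$. Since $\alpha_1$ and $\zeta$ are arbitrary,
\begin{equation}\label{eq:upper}
\limsup N^{-1}\ln P_N^\circ\le-E .
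\end{equation}

\subsection{Lower bound on the error probability}

We now run the interpolation backwards, with all labels equal to $\nu^*$. Each step loses an amount quadratic in the deviation of the slope from $\rho^*$. Proposition~\ref{prop:up} bounds the square of this deviation by the loss already incurred, and a Gronwall argument closes the estimate.

Fix $0<\lambda\le E/2$ and a small $\alpha_1>0$. Let $\hat D(\rho)$ be the average of $\tilde D(\rho,\nu^*)$ and its tangent line at $\rho^*$. Define
\[
g_\alpha(S)=\min_{\rho\in J}\big[\rho(S-\lambda)+\alpha\hat D(\rho)\big],\qquad L(\alpha)=\big\langle e^{Ng_\alpha(S)}\big\rangle .
\]
This is again a test function, with $g_\alpha\le\Gamma_h$. It satisfies~\eqref{eq:wall} in the restricted stage because $\hat D'(1)\le\partial_\rho\tilde D(1,\nu^*)$.

The function $\hat D$ is strongly convex, and $\tilde D(\rho,\nu^*)-\hat D(\rho)\ge c(\rho-\rho^*)^2$. So for every $\rho\in J$, the expression minimized in~\eqref{eq:Gamma} exceeds $g_\alpha(S)$ by at least $c\alpha[(\rho-g_\alpha'(S))^2+(\rho-\rho^*)^2]$. Therefore
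\begin{equation}\label{eq:gap}
\Gamma_h(S)-g_\alpha(S)\ge c\alpha\,\big(g_\alpha'(S)-\rho^*\big)^2 .
\end{equation}

{\it Initial condition.} Consider the complete history. By Lemma~\ref{lem:end} and Chernoff's bound, under the weight $Z^{\rho^*}$ the variable $S$ concentrates near
\[
\partial_\rho V(\rho^*,\nu^*)=\lambda-\partial_\rho D(\rho^*,\nu^*),
\]
with an error that vanishes as $\epsilon\to0$ and $b\to\infty$. At $S_\alpha=\lambda-\alpha\,\partial_\rho D(\rho^*,\nu^*)$ the slope of $g_\alpha$ is $\rho^*$, so
\[
g_\alpha(S)\ge\rho^*(S-\lambda)+\alpha D(\rho^*,\nu^*)-|S-S_\alpha| .
\]
Since $\alpha=1-\epsilon+o(1)$, we obtain $L\ge e^{-N(E_\lambda+\zeta)}$ for small $\epsilon$ and large $b$.

{\it Induction.} Suppose that $L(\alpha+\tau)\ge e^{-N(E_\lambda+\vartheta)}$, where $\vartheta\ge\zeta$ is small and $\alpha\ge\alpha_1$. Let $\Q$ be the measure of the cavity system with test function $e^{Ng_\alpha}$. Then $|\Q|\ge e^{-Cb}L(\alpha+\tau)$.

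The cavity system is the system $h\nu^\emptyset$, and $|\Gamma_h-\Gamma_{h\nu^\emptyset}|\le C\tau$. Proposition~\ref{prop:up} and~\eqref{eq:gap} therefore imply that, outside a set of measure $o(|\Q|)$, the slope satisfies
\begin{equation}\label{eq:conc}
(\rho-\rho^*)^2\le C\vartheta/\alpha_1 .
\end{equation}
For small $\vartheta$ this places $\rho$ in $(\rho_-,\rho_1)$, so~\eqref{eq:step} applies in either stage. We also have $g_{\alpha+\tau}\le g_\alpha+\tau\hat D(g_\alpha')$. On the set~\eqref{eq:conc}, the ratio of the contributions to $L(\alpha)$ and $L(\alpha+\tau)$ is thus at least $\exp N\tau[\cC-\cF-\hat D(\rho)-\zeta]$. By~\eqref{eq:holder} and tangency at $\rho^*$,
\[
\cC-\cF-\hat D(\rho)\ge D(\rho,\nu^*)-\hat D(\rho)\ge-C(\rho-\rho^*)^2 .
\]
The hypothesis therefore holds at $\alpha$, with $\vartheta$ replaced by $\vartheta(1+C\tau/\alpha_1)$.

{\it Change of stage.} At $\alpha=\alpha_0$, Proposition~\ref{prop:up} and~\eqref{eq:gap} show in the same way that the free version of $L$ is carried by the set~\eqref{eq:conc}. The two versions of $g_\alpha$ agree there. The event $Y>e^{\eta\alpha_0N}$ contributes at most $e^{-\kappa N/2}$, by Lemma~\ref{lem:exp}(b). By~\eqref{eq:near}, passing to the restricted version costs only a factor $1-o(1)$.

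It follows that $\vartheta\le2\zeta e^{C/\alpha_1}$ throughout. Choose $\zeta$ so small that this bound justifies the smallness assumptions above and is less than $\min\{\alpha_1,E\}$.

{\it Return to the code.} At $\alpha=\alpha_1$, \eqref{eq:conc} gives $|S-\lambda|\le C\alpha_1$ and $|g_\alpha(S)|\le C\alpha_1$. By Lemma~\ref{lem:exp}(b), the event
\[
Z\ge e^{N(\lambda-C\alpha_1)},\qquad Y\le e^{\alpha_1N}
\]
has $\langle\cdot\rangle$-measure at least $e^{-N(E_\lambda+C\alpha_1)}$. Since $\psi\le2^{\ell\alpha_1N}\psi_0$, the same holds with a larger $C$ after the fields and pins are removed. Now $Z$ is the size of a list, and $x$ is uniform on that list.

Restore the missing checks. This splits the list into at most $2^{3\alpha_1N}$ parts. If $\alpha_1$ is small compared with $\lambda$, at least half of its words lie in parts with more than $Y$ elements, and each such word has $Z^\circ>0$. Letting $\alpha_1\to0$ and then $\lambda\to0$, we obtain
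\begin{equation}\label{eq:lower}
\liminf N^{-1}\ln P_N^\circ\ge-E .
\end{equation}

Since $E<\kappa$, Eqs.~\eqref{eq:upper} and~\eqref{eq:lower} and Lemma~\ref{lem:exp}(a) prove~\eqref{eq:main}. The other assertions of Theorem~\ref{thm:main} were proved in Sec.~\ref{sec:moments}. \qed

\section{Conclusion}

Near the static threshold, the average error exponent of expurgated regular LDPC codes is given exactly by a zero-entropy solution of the cavity equations. This holds for all degrees $3\le\ell<k$ and all binary memoryless symmetric channels. The min--max formula~\eqref{eq:main} also provides the rule for choosing among several solutions, which the replica and cavity calculations leave open.

Two parts of the phase diagram of~\cite{MoraRivoire} are not settled here. First, we do not show that the formula holds all the way down to a low-noise transition. The proof uses the smallness of $E$ in~\eqref{eq:key}, in Lemma~\ref{lem:slope}, and to discard codewords of intermediate weight. Second, for typical codes we obtain only one inequality. By Markov's inequality, a code from the ensemble has $P_e\le e^{-N(E(W)-o(1))}$ with high probability in the range of Theorem~\ref{thm:main}. The predicted equality of the typical and average exponents would require a matching bound for a fixed graph.

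\appendix

\section{Calculations on the potential}\label{app:pot}

We prove Lemma~\ref{lem:pot}.

\subsection{Regularity}

Averaging over $u_\ell$ gives $2e^V=\sum_jc_j\nu_j\,\E[A^n\theta^{2j}]$, and $2e^V\ge1$ by Jensen's inequality. For complex $n$ within $1/16$ of $[1,2]$ we have $|c_j|\le Cj^{-1-{\rm Re}\,n}$. Cauchy's formula gives $|\partial_n^ic_j|\le Cj^{-2+1/16}$ for $i\le3$ and $j\ge1$. We claim that
\begin{equation}\label{eq:der}
|\partial_n^i(A^n\theta^{2j})|\le C\ln^3(j+2)\qquad(i\le3),
\end{equation}
uniformly in $y$ and the $u_a$.

By symmetry take $y\ge0$. Write $a_\pm=A(1\pm\theta)/2$ and regard
\[
A^n\theta^{2j}=(a_++a_-)^n\tanh^{2j}\big(\tfrac12\ln(a_+/a_-)\big)
\]
as a function of $n$, $\ln a_+$ and $\ln a_-$. The derivatives of $\tanh^{2j}t$ of orders one to three are at most $C\min\{1,j/\cosh^2t\}$, and here $1/\cosh^2t\le4a_-/A$. So all partial derivatives of order at most three are bounded, and those involving $\ln a_-$ are also at most $C[(j+1)a_-]^{1/2}$.

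The $n$-derivatives of $\ln a_+$ are bounded. Those of $\ln a_-$ are $O(L)$, where $L=|\ln(1-y)|$, and $a_-\le Ce^{-L/2}$. Since $L^3\min\{1,(j+1)^{1/2}e^{-L/4}\}\le C\ln^3(j+2)$, the chain rule gives~\eqref{eq:der}. The same bounds hold for derivatives in the tilt $t$ of Lemma~\ref{lem:curv}, which changes $\ln a_\pm$ by terms with bounded derivatives.

The $\rho$-derivatives of $e^V$ are thus bounded. Changing the law of one field at a time from $\nu$ to $\nu'$ changes them by at most
\[
C\sum_jj^{-7/4}|\nu_j-\nu_j'|\le C\|\nu-\nu'\| .
\]
The same estimate holds for $\sum c_j\nu_j^{k'}$. Finally, $V$ and $D$ are jointly continuous and have bounded third derivatives, so their first two derivatives are jointly continuous. This proves (a).

\subsection{Concavity}

Let $\Sigma=\sum c_j\nu_j^{k'}\in[1,2]$. Along a segment in $\cP$ with direction $(d_j)$, put $Q=\sum_{j\ge1}c_jd_j^2$. Then $\Sigma''\ge k'^2Q/k$, and $\Sigma'^2\le k'^2(2^\rho-1)Q\le k'^2\rho Q$. Hence $(\ln\Sigma)''\ge cQ$ for $\rho\le1/(4k)$. In this range,
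\[
c_j=\frac{n\rho}{2j(2j-1)}\prod_{i=1}^{2j-2}\Big(1-\frac\rho i\Big)\ge c\rho\,j^{-9/4},
\]
which proves (b).

\subsection{Stability of the ferromagnetic solution}

Differentiation at $\rho=0$ gives $\partial_\rho V=H+\ell I$ and $\partial_\rho D=-\ell I-r$, with
\[
r(\nu)=\frac\ell k\sum_{j\ge1}\frac{1-k\nu_j+(k-1)\nu_j^{k'}}{2j(2j-1)}\ge c\sum_{j\ge1}\frac{(1-\nu_j)^2}{j^2}.
\]
The inequality $\ln(1+t)\le\sqrt t$ gives $H\le B(\nu)^\ell$. The series for the square root and H\"older's inequality give
\[
B(\nu)\le C\sum_jj^{-3/2}(1-\nu_j)\le C\Big[\sum_jj^{-2}(1-\nu_j)^{5/2}\Big]^{2/5}\Big[\sum_jj^{-7/6}\Big]^{3/5}\le Cr^{2/5}.
\]
Since $\ell\ge3$ and $B\le1$, we get $H\le Cr^{6/5}$. As $r\to0$ when $\nu_1\to1$, this proves (c).

\section{Expurgation}\label{app:exp}

We prove Lemma~\ref{lem:exp}.

\subsection{A switching bound}

Let $f$ be a test function or the function $1\{Z>0\}$. In both cases $f(Z')\ge f(Z)\min\{1,Z'/Z\}$. We claim that, under the normalized measure $\Q$, any $m\le\delta\ell N/2$ prescribed assignments of sockets to positions occur with probability at most
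\begin{equation}\label{eq:spread}
\big(2/\delta\ell N\big)^m .
\end{equation}
The proof is a switching argument in the style of~\cite{McKay}.

Fix $x,y,T$ and the pins. Substitute $u_i\to u_ix_{(i)}$, which preserves the law of the fields, and then fix the fields. Now $\psi(x)$ does not depend on the bijection. Writing $x'=xz$, the term of $z$ in $Z^\circ$ depends on the bijection only through the word $(z_{(i)})_i$.

Condition on fewer than $\delta\ell N/2$ assignments, and consider a bijection containing one further assignment, at position $i$. Exchange the socket at $i$ with the socket at an unconditioned position $j$, allowing $j=i$. For each far $z$, at least $\delta\ell N/2$ choices of $j$ leave its term unchanged. So the sum over $j$ of the new values of $f(Z^\circ)$ is at least $\delta\ell N/2$ times the old value. Each bijection arises at most once in this way. The further assignment thus has conditional probability at most $2/\delta\ell N$, which proves~\eqref{eq:spread}.

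\subsection{Weight enumerator}

Suppose that any $m\le\ell\omega N$ assignments have probability at most $(K_1/N)^m$, and that a fraction $a$ of the positions lies outside the checks. Let $\mathcal N(\omega)$ count the words of weight $\omega N$ that satisfy the checks. Then
\begin{equation}\label{eq:count}
\E\,\mathcal N(\omega)\le\Big(C_1\,\omega^{-1}\max\{a,\sqrt\omega\}^3\Big)^{\omega N}\le(C_1\sqrt\omega)^{\omega N}+(C_1a^3/\omega)^{\omega N},
\end{equation}
where $C_1=C_1(K_1,\ell,k)$. Indeed, there are at most $(e/\omega)^{\omega N}$ supports. Some $j$ sockets of the support lie outside the checks, with at most $(a\ell N)^j$ placements. The other $2i=\ell\omega N-j$ can be paired within checks, with at most $(\ell\omega N)^i(k\ell N)^i$ pairings and placements. Summing over the choice of the $j$ sockets and using $\ell\ge3$ gives~\eqref{eq:count}. Its last term is at most $e^{C_1a^3N}$.

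The condition $\sigma(W)\le0$ keeps $W$ away from the useless channel, so $B(W)\le B_0<1$ by compactness. Choose $\delta\le\min\{\Delta,1/4\}$ such that
\begin{itemize}
\item $B_0^{(1-\delta)N}\sum_{i\le\delta N}\binom Ni$ is exponentially small, and
\item $C_1\sqrt{2\delta}\le1/2$, for the constant $C_1$ of the uniform bijection.
\end{itemize}
Then choose $\delta_1\le\delta/2$ such that $C_1\sqrt{\delta_1}\le1/2$, for the constant $C_1$ coming from~\eqref{eq:spread}.

{\it Proof of (b).} Here $a\le3\alpha$. By linearity, $Y$ is at most twice the number of solutions of the checks with weight at most $2\delta N$. Take $3\alpha_0\le\min\{\sqrt{\delta_1},\delta/2\}$. By~\eqref{eq:count} for the uniform bijection, a weight in $[\delta_1N,2\delta N]$ occurs with probability at most $N2^{-\delta_1N}$. The $\Q$-measure of this event is at most $\max f$ times its probability.

The expected number of solutions of weight at most $\delta_1N$ is at most $2(N+1)e^{C\alpha^3N}$, both under the normalized $\Q$ and under the uniform bijection. If $C\alpha_0^2\le\eta/2$, Markov's inequality gives (b), for a small enough $\kappa$.

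{\it Proof of (a).} Order the likelihoods in a coset as $w_1\ge w_2\ge\cdots$. The coset contributes $\sum_{j\ge2}w_j$ to the error probability. It contributes $w_2+\sum_{j\ge2}w_j$, with the same normalization, to the probability that $Z\ge2$. For each code, the latter probability therefore lies between $P_e$ and $2P_e$.

If $d_{\min}\ge\Delta N$ and $Z\ge2$, then either $Z^\circ>0$ or the list contains a word at distance more than $(1-\delta)N$ from $x$. A given word at distance $d$ has likelihood at least $T$ with probability at most $B(W)^d$. The second event is thus exponentially unlikely, which gives the upper bound.

Conversely, apply~\eqref{eq:spread} with $f=1\{Z>0\}$ and~\eqref{eq:count} with $a=0$. Given $Z^\circ>0$, the expected number of nonzero codewords of weight at most $\delta_1N$ is at most
\[
\sum_{1\le i\le\delta_1N}\big(C_1\sqrt{i/N}\big)^i=o(1).
\]
Weights in $[\delta_1N,\Delta N]$ have exponentially small unconditional probability. This gives the lower bound, after decreasing $\kappa$ if necessary.

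\subsection{The idle positions}

{\it Proof of (c).} Put $\gamma_1=\min\{\gamma,\delta/8k\}$. Consider first the part $Z^-$ of $Z^{\rm bad}$ due to words that differ from $x$ on at most a fraction $\gamma_1$ of the idle positions. Form $m=\lfloor\sqrt N\rfloor$ new checks from uniformly chosen idle positions. Let $Z^+\le Z^\circ$ be the new value of $Z^\circ$, and let $Z_0^+$ be its part due to words that agree with $x$ on every position of the new checks. Then
\[
(1-2\gamma_1)^{km}\Big\langle f(Z^\circ)\frac{Z^-}{Z^\circ}\Big\rangle
\le\Big\langle f(Z^\circ)\frac{Z_0^+}{Z^\circ}\Big\rangle
\le\Big\langle f(Z^+)\frac{Z_0^+}{Z^+}\Big\rangle
\le\Big(1-\frac\delta2\Big)^m\big\langle f(Z^+)\big\rangle .
\]
The first inequality follows by sampling the new positions. The second holds because $f(Z)/Z$ is nonincreasing. For the third, a far word differs from $x$ on at least $\delta\ell N/2$ positions in checks, hence in at least a fraction $\delta/2$ of the checks, and the old and new checks are exchangeable.

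Now $\langle f(Z^+)\rangle\le|\Q|$ and $(1-2\gamma_1)^k\ge1-\delta/4$, so the contribution of $Z^-$ is $o(|\Q|)$. For the other part of $Z^{\rm bad}$, exchange the roles of agreement and disagreement. \qed

\begin{thebibliography}{99}

\bibitem{Gallager65} R.~G. Gallager, A simple derivation of the coding theorem and some applications, IEEE Trans. Inform. Theory {\bf 11}, 3 (1965).

\bibitem{BargForney} A.~Barg and G.~D. Forney, Random codes: minimum distances and error exponents, IEEE Trans. Inform. Theory {\bf 48}, 2568 (2002).

\bibitem{Gallager63} R.~G. Gallager, {\it Low-Density Parity-Check Codes} (MIT Press, 1963).

\bibitem{MillerBurshtein} G.~Miller and D.~Burshtein, Bounds on the maximum-likelihood decoding error probability of low-density parity-check codes, IEEE Trans. Inform. Theory {\bf 47}, 2696 (2001).

\bibitem{SasonShamai} I.~Sason and S.~Shamai, Performance analysis of linear codes under maximum-likelihood decoding: a tutorial, Found. Trends Commun. Inform. Theory {\bf 3}, 1 (2006).

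\bibitem{LiuEffros} Y.~Liu and M.~Effros, Finite-blocklength and error-exponent analyses for LDPC codes in point-to-point and multiple access communication, arXiv:2005.06428.

\bibitem{GoldenbergBurshtein} I.~Goldenberg and D.~Burshtein, Upper bound on error exponent of regular LDPC codes transmitted over the BEC, arXiv:0803.2460.

\bibitem{KSNS} Y.~Kabashima, N.~Sazuka, K.~Nakamura and D.~Saad, Phys. Rev. E {\bf 64}, 046113 (2001).

\bibitem{Skantzos} N.~S. Skantzos, J.~van Mourik, D.~Saad and Y.~Kabashima, Average and reliability error exponents in low-density parity-check codes, J. Phys. A {\bf 36}, 11131 (2003).

\bibitem{MoraRivoire} T.~Mora and O.~Rivoire, Statistical mechanics of error exponents for error-correcting codes, Phys. Rev. E {\bf 74}, 056110 (2006), arXiv:cond-mat/0606696.

\bibitem{Kabashima08} Y.~Kabashima, How could the replica method improve accuracy of performance assessment of channel coding?, arXiv:0808.0548.

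\bibitem{GuerraToninelli} F.~Guerra and F.~L. Toninelli, The thermodynamic limit in mean field spin glass models, Commun. Math. Phys. {\bf 230}, 71 (2002).

\bibitem{FranzLeone} S.~Franz and M.~Leone, Replica bounds for optimization problems and diluted spin systems, J. Stat. Phys. {\bf 111}, 535 (2003).

\bibitem{PanchenkoTalagrand} D.~Panchenko and M.~Talagrand, Bounds for diluted mean-fields spin glass models, arXiv:math/0405357.

\bibitem{Montanari05} A.~Montanari, Tight bounds for LDPC and LDGM codes under MAP decoding, IEEE Trans. Inform. Theory {\bf 51}, 3221 (2005).

\bibitem{BarbierMacris} J.~Barbier and N.~Macris, The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference, arXiv:1705.02780.

\bibitem{BarbierChanMacris} J.~Barbier, C.~L. Chan and N.~Macris, Adaptive path interpolation for sparse systems: application to a simple censored block model, arXiv:1806.05121.

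\bibitem{Mourrat} J.-C. Mourrat, Nonconvex interactions in mean-field spin glasses, arXiv:2004.01679.

\bibitem{Montanari08} A.~Montanari, Estimating random variables from random sparse observations, Eur. Trans. Telecommun. {\bf 19}, 385 (2008).

\bibitem{CKPZ} A.~Coja-Oghlan, F.~Krzakala, W.~Perkins and L.~Zdeborov\'a, Information-theoretic thresholds from the cavity method, Adv. Math. {\bf 333}, 694 (2018).

\bibitem{Talagrand} M.~Talagrand, Large deviations, Guerra's and A.S.S. schemes, and the Parisi hypothesis, J. Stat. Phys. {\bf 126}, 837 (2007).

\bibitem{RichardsonUrbanke} T.~Richardson and R.~Urbanke, {\it Modern Coding Theory} (Cambridge University Press, 2008).

\bibitem{Arikan} E.~Ar{\i}kan, An inequality on guessing and its application to sequential decoding, IEEE Trans. Inform. Theory {\bf 42}, 99 (1996).

\bibitem{Tavakoli} H.~Tavakoli, Guesswork under linear constraints: exact exponent for coset decoding, arXiv:2607.00205.

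\bibitem{BapstCojaOghlan} V.~Bapst and A.~Coja-Oghlan, Harnessing the Bethe free energy, Random Struct. Algorithms {\bf 49}, 694 (2016).

\bibitem{McKay} B.~D. McKay, Subgraphs of random graphs with specified degrees, Congr. Numer. {\bf 33}, 213 (1981).

\end{thebibliography}

\end{document}
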